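# COVERAGE OF CREDIBLE SETS FOR THE BAYESIAN POLYGON

Claude

*Autonomous unpublished manuscript*

The polygon prior of Scricciolo (2003), with a geometric number of bins and Dirichlet weights, is constant on its two outer half-bins. These flat ends slow down the posterior. We show that they also calibrate it. For a positive density of Hölder smoothness above $3/2$ with nonzero slope at an endpoint, uninflated credible intervals and variance-stabilized credible bands have asymptotically exact coverage in the interior. A band omitting $\tau\log n$ bins at each end is exact if $\tau>1/\{8\log(2+\sqrt3)\}$ and has limiting coverage zero if $\tau$ is smaller. For a positive $C^2$ density with zero slope at both ends, the posterior converges faster, but band coverage tends to zero on every interior interval where the density is not affine. Finally, for a positive density with Lipschitz derivative and a nonzero end slope, Hellinger credible balls have limiting coverage zero even on intervals where the bias is negligible. This last failure is caused by learning the number of bins from the data.

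*AMS subject classifications.* Primary 62G15, 62G20; secondary 62G07.

*Key words and phrases.* Boundary bias, credible band, density estimation, polygon, post-selection inference.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent draws from a law $P_0$ with density $f_0$ on $[0,1]$. Scricciolo (2003) estimates $f_0$ through a prior on polygons. For positive, twice continuously differentiable densities she obtains the posterior rate $n^{-3/8}$, up to a logarithm, and traces it to the poor fit at the endpoints. Under boundary conditions the rate improves to nearly $n^{-2/5}$; see Scricciolo (2007). We ask what the poor fit at the ends does to the uncertainty that the posterior reports *elsewhere*.

For $k\ge1$, call $c_j=c_{j,k}=(j-\frac12)/k$, $1\le j\le k$, the nodes. Let $V_k$ be the space of continuous functions that are affine between consecutive nodes and constant on $[0,c_1]$ and on $[c_k,1]$. Let $\varphi_j\in V_k$ equal one at $c_j$ and zero at the other nodes. Fix $\beta>0$, $a\ge0$ and a positive Lipschitz function $\alpha_0$ on $[0,1]$. The prior $\pi$ is as follows:

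(a) $K$ has mass function $\rho(k)\propto e^{-\beta k}$;

(b) given $K=k$, the vector $(w_1,\dots,w_k)$ is Dirichlet with parameters $\alpha_{j,k}=k^{1-a}\int_{(j-1)/k}^{j/k}\alpha_0$;

(c) the random density is $p=\sum_j kw_j\varphi_j$.

This covers $\alpha_{j,k}=1$ and Dirichlet process weights ($a=1$). Nothing in the prior depends on $n$.

Write $\hat f_n$ for the posterior mean of $p$ and $\hat K$ for the posterior mode of $K$. Fix $\gamma\in(0,1)$, and let $I_n(x)$ be the equal-tailed $(1-\gamma)$-credible interval for $p(x)$. For an interval $J$, always of positive length, define the band and the Hellinger ball

$$\mathcal B_n(J)=\Big\{f:\sup_J\frac{|f-\hat f_n|}{\hat f_n^{1/2}}\le\delta_n\Big\},\qquad \mathcal H_n(J)=\Big\{f:\int_J(f^{1/2}-\hat f_n^{1/2})^2\le\delta_n'^2\Big\}.$$

Each radius is the smallest one giving posterior probability at least $1-\gamma$.

Two effects determine the coverage of these sets. If $f_0$ has a nonzero slope at an endpoint, the posterior takes $K\asymp(n/\log n)^{1/4}$ in order to shorten the flat pieces, and so it undersmooths the interior. At the same time it settles on one of many nearly equivalent values of $K$, choosing one that fits the noise unusually well. We prove that this selection has no asymptotic effect on pointwise or maximal errors, yet raises the integrated squared error by an unbounded number of posterior standard deviations.

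The closest work is Rousseau and Szabó (2020), on priors with a random dimension, including histograms. Under a polished tail condition they prove coverage for credible balls inflated by a multiple of $\sqrt{\log n}$, and in a regression model they show that the inflation is needed. Yano and Kato (2020) bound the coverage errors of bands, and Yoo and Ghosal (2016) obtain conservative spline bands, with the dimension set as a function of $n$. Castillo and Nickl (2014) and Ray (2017) obtain exact coverage for sets built from multiscale norms. We are not aware of an earlier exact coverage theorem for ordinary credible bands under a fixed hierarchical density prior, or of a failure of credible balls caused by selection alone.

Several ingredients are classical. Rice and Rosenblatt (1983) showed that boundary bias can dominate the global error of a spline smoother. The shape of the band and its extreme value analysis go back to Bickel and Rosenblatt (1973). The interior bias formula in Proposition 1(iii) is of the type given by Zhou, Shen and Wolfe (1998). The tendency of a posterior to choose just one of finitely many equally wrong models is studied by Yang and Zhu (2018). The device of slightly dilating the noise to rule out near ties is in the spirit of Chatterjee (2019).

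Section 2 derives the coverage theorems from three propositions. Section 3 comments on their scope, and the Appendix proves the propositions.

**2. Coverage of the credible sets.** Put

$$B(f)=\frac{f'(0)^2}{f(0)}+\frac{f'(1)^2}{f(1)}.$$

For $3/2<s\le2$, let $\mathcal F(s,L)$ be the class of densities with

$$L^{-1}\le f\le L,\qquad |f'|\le L,\qquad |f'(x)-f'(y)|\le L|x-y|^{s-1},\qquad B(f)\ge L^{-1}.$$

Write $\ell=\log n$ and $q=2-\sqrt3$. We consider two cases.

*Case I.* Here $f_0\in\mathcal F(s,L)$, and we set
$$k_n=\Big\{\frac{(3\sqrt3-1)B(f_0)}{16(3+2a)}\,\frac n\ell\Big\}^{1/4}.$$

*Case II.* Here $f_0$ is positive, $C^2$ and not uniform, with $B(f_0)=0$. With $I_0=\int f_0''^2/f_0>0$, we set
$$k_n=\Big\{\frac{I_0}{72(2+a)}\,\frac n\ell\Big\}^{1/5}.$$

In Case I all constants and limits are uniform over $\mathcal F(s,L)$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $U=\tilde O(u)$ if $|U|\le u\ell^C$ w.o.p. for some $C$. Such bounds will be uniform in their indices, and so hold simultaneously for polynomially many of them.

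We work in the Hilbert space with inner product $\langle u,v\rangle=\int uv/f_0$ and norm $\|\cdot\|$. Let $Q_k$ be the orthogonal projection onto $V_k$, and set

$$r_k=Q_kf_0-f_0,\qquad b_k=\sqrt n\,r_k,\qquad e_k=Q_kf_0/\|Q_kf_0\|.$$

Let $W$ be an isonormal Gaussian process on this space. Then $Q_kW$ is a standard Gaussian element of $V_k$, and $\xi_k=Q_kW-W(e_k)e_k$ is a standard Gaussian element of $T_k=\{h\in V_k:\int h=0\}$. Define

$$D_k(J)=\operatorname{tr}(Q_k1_JQ_k),\qquad Y_k(J)=\|1_JQ_kW\|^2-D_k(J),\qquad Y_k=\|Q_kW\|^2-k.$$

We use the standard bounds $W(u)=\tilde O(\|u\|)$ and, for $A$ of finite rank, $\langle AW,W\rangle-\operatorname{tr}A=\tilde O(\|A\|_{HS})$. For these and the other concentration inequalities below, see Boucheron, Lugosi and Massart (2013).

PROPOSITION 1. *Let $G=G_k=(\langle\varphi_i,\varphi_j\rangle)$ and $d_j=\min(j,k+1-j)$. The following hold for large $k$.*

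(i) *In both cases the eigenvalues of $kG$ lie in a fixed interval $[c,C]\subset(0,\infty)$, and*
$$|(G^{-1})_{ij}|\le Ck(3/5)^{|i-j|},\qquad (G^{-1})_{ij}=\sqrt3\,kf_0(c_j)\{(-q)^{|i-j|}+O(k^{-1}+q^{d_j})\}.$$

(ii) *Let $R(y)=(\frac12-y)_++R_0(y)$, where $R_0$ is constant on $[0,\frac12]$ and linearly interpolates the values $-\frac{3-\sqrt3}8(-q)^{j-1}$ at the points $j-\frac12$, $j\ge1$. In Case I, uniformly in $x$,*
$$r_k(x)=\frac{f_0'(0)R(kx)-f_0'(1)R(k-kx)}k+O(k^{-s}),$$
$$\|r_k\|^2=\frac{3\sqrt3-1}{192}\,\frac{B(f_0)}{k^3}+O(k^{-2s}).$$

(iii) *In Case II, $\|r_k\|_\infty=O(k^{-2})$ and $\|r_k\|^2\sim I_0/(720k^4)$. Moreover, $r_k(c_j)=-f_0''(c_j)/(12k^2)+o(k^{-2})$ uniformly over the nodes in a compact subset of $(0,1)$.*

The node values of $Q_kW$ have covariance $G^{-1}$. Hence $Q_kW(x)$ has variance of order $k$ at every $x$, while $\|\xi_k-Q_kW\|_\infty=\tilde O(1)$.

The next result reduces the posterior to a Gaussian problem. Let $\mathcal K=\{k:|k/k_n-1|\le1/10\}$, and let $\kappa$ maximize over $\mathcal K$ the score

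$$F_k(W)=\mu_k+W(b_k)+\tfrac12Y_k,$$

where the deterministic numbers $\mu_k$ are defined in (5) below.

PROPOSITION 2. *In both cases $\kappa/k_n\to1$ in probability. The sample, $W$, a copy $W'$ independent of both, and a pair $(K,p)$ having the posterior law given the sample and $W$ can be constructed on one space so that, with probability tending to one, $K=\hat K=\kappa$ and*

$$\sqrt n(\hat f_n-f_0)=b_\kappa+\xi_\kappa+\eta,\qquad \sqrt n(p-\hat f_n)=\xi'_\kappa+\eta'.\tag{1}$$

*Here $\xi'_k$ is formed from $W'$. The remainders $\eta,\eta'$ have norm at most $\ell^Ck_n^{-1/2}$ and supremum norm at most $\ell^C$.*

In (1), $\kappa$ is independent of $W'$ but is a function of $W$. The third proposition describes the effect of this dependence.

PROPOSITION 3. *Consider Case I.*

(i) *Fix $N\ge1$ and $c>0$. Uniformly over $k\in\mathcal K$ and over events $E$ determined by the values of $Q_kW$ at $N$ or fewer nodes with $d_j\ge c\ell$,*
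$$P(\kappa=k,\,E)=(1+o(1))P(\kappa=k)P(E)+\text{negligible}.$$

(ii) *If $s=2$, then $Y_\kappa(J)/\sqrt{k_n}\to+\infty$ in probability for every fixed interval $J\subset[0,1]$.*

We can now give the main result. Let

$$\hat J_\tau=\Big[\frac{\tau\log n}{\hat K},\,1-\frac{\tau\log n}{\hat K}\Big],\qquad \tau_*=\frac1{8\log(2+\sqrt3)}\approx0.095.$$

THEOREM 1. *Let $3/2<s\le2$. The following hold uniformly over $f_0\in\mathcal F(s,L)$.*

(i) *For each $x\in(0,1)$, $P_0^n(f_0(x)\in I_n(x))\to1-\gamma$.*

(ii) *If $J$ is a fixed compact subinterval of $(0,1)$, or $J=\hat J_\tau$ with $\tau>\tau_*$, then*
$$P_0^n(f_0\in\mathcal B_n(J))\to1-\gamma,\qquad \delta_n=(1+o_P(1))\Big(\frac{\sqrt3\,k_n\log n}{2n}\Big)^{1/2}.$$

(iii) *If $0\le\tau<\tau_*$, then $P_0^n(f_0\in\mathcal B_n(\hat J_\tau))\to0$.*

PROOF. By Proposition 1(ii), for $k\in\mathcal K$,

$$k^{-1/2}|b_k(x)|=\tilde O\big(k^{3/2-s}+n^{1/8}q^{\,k\min(x,1-x)}\big).\tag{2}$$

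Since $q^{\tau_*\ell}=n^{-1/8}$, this is $O(n^{-c})$ for some $c>0$ at all the points considered in (i) and (ii).

(i) Let $\sigma_k^2\asymp k$ be the variance of $Q_kW(x)$, and let $z$ be the $1-\gamma/2$ standard normal quantile. By (1), the endpoints of $I_n(x)$ are $\hat f_n(x)\pm(z+o_P(1))\sigma_\kappa/\sqrt n$. The variable $Q_kW(x)$ is determined by two node values. Summing Proposition 3(i) over $k$ shows that $Q_\kappa W(x)/\sigma_\kappa$ is asymptotically standard normal. Now (1) and (2) give the claim.

(ii) Put $Z_{k,j}=Q_kW(c_j)/\{\sqrt3kf_0(c_j)\}^{1/2}$ and

$$u_n(z)=\{2\log(|J|k_n)-\log\log k_n-\log\pi+2z\}^{1/2},$$

reading $|J|$ as $1$ for $\hat J_\tau$. For each $k$, let $j$ range over the nodes in $J$, with $k$ in place of $\hat K$ if $J=\hat J_\tau$. These $Z_{k,j}$ have variance $1+O(n^{-c})$. Thus the events $E_j=\{|Z_{k,j}|>u_n(z)\}$ have probability $(1+o(1))e^{-z}/(|J|k_n)$. We claim that, for fixed $N$ and uniformly on $\mathcal K$,

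$$\sum_{j_1<\dots<j_N}P(E_{j_1}\cap\dots\cap E_{j_N})=\frac{(e^{-z}k/k_n)^N}{N!}+o(1).\tag{3}$$

Split each tuple into clusters at the gaps longer than $\ell^2$. By Proposition 1(i), covariances between clusters are negligible and the covariance matrix has eigenvalues bounded away from zero. The clusters are therefore independent up to a negligible error in total variation. Tuples made of singletons give the right side of (3).

For $i\ne j$, the variances of $Z_{k,i}\pm Z_{k,j}$ are at most $3$, so
$$P(E_i\cap E_j)\le4e^{-2u_n(z)^2/3}=\tilde O(k^{-4/3}).$$
There are $\tilde O(k^r)$ tuples with $r<N$ clusters, each of probability $\tilde O(k^{-r-1/3})$. This proves (3).

By Proposition 3(i), intersecting every event in (3) with $\{\kappa=k\}$ multiplies the sum by $(1+o(1))P(\kappa=k)$, up to a negligible term. Summing over $k$ and applying the Bonferroni inequalities gives

$$P\big(\max_j|Z_{\kappa,j}|\le u_n(z)\big)\to\exp(-e^{-z}).\tag{4}$$

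By (3) alone, the same limit holds for $W'$, conditionally on the sample and $W$, in probability. Neither limit changes if we add the nearest node on each side of $J$.

Define
$$T(f)=\Big(\frac n{\sqrt3\kappa}\Big)^{1/2}\sup_J\frac{|f-\hat f_n|}{\hat f_n^{1/2}}.$$
Between consecutive nodes, $Q_\kappa W$ is affine and $f_0$ varies by a factor $1+O(1/\kappa)$. Also $\hat f_n/f_0=1+O_P(n^{-c})$ uniformly. By (1) and (2), $T(f_0)$ lies, up to $O_P(n^{-c})$, between the maxima taken without and with the two extra nodes. The same is true of $T(p)$ with $W'$.

These errors are of smaller order than $u_n(z+\epsilon)-u_n(z)\asymp\ell^{-1/2}$. The posterior $(1-\gamma)$-quantile of $T(p)$ is therefore $u_n(z_\gamma+o_P(1))$, where $\exp(-e^{-z_\gamma})=1-\gamma$. The coverage follows from (4). The formula for $\delta_n$ follows from $u_n(z)^2\sim\ell/2$.

(iii) By (1), the radius and the random part of $\hat f_n-f_0$ are at most $\ell^C(k_n/n)^{1/2}$ with probability tending to one. At one endpoint, say $0$, the slope is bounded away from zero. The first node in $\hat J_\tau$ has index $j=\tau\ell+O(1)$. There Proposition 1(ii) gives

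$$|r_\kappa(c_j)|\ge c\kappa^{-1}q^{\tau\ell}-C\kappa^{-s}\ge n^{c'}(k_n/n)^{1/2}$$

for some $c'>0$. Hence the band misses $f_0$ at that node. $\square$

When the flat ends fit the true density, the conclusion is reversed.

THEOREM 2. *Suppose $f_0$ is positive and $C^2$, with $f_0'(0)=f_0'(1)=0$. Let $J$ be a compact subinterval of $(0,1)$ on which $f_0$ is not affine. Then $P_0^n(f_0\in\mathcal B_n(J))\to0$.*

PROOF. We are in Case II. Keep the notation $T$ and $Z_{k,j}$, and put $v_n=(2\log k_n)^{1/2}$. Choose an interval $J'\subset J$ on which $f_0''$ is bounded away from zero. By Proposition 1(iii) and $n/k_n^5\asymp\ell$, the standardized biases $b_k(c_j)/\{\sqrt3kf_0(c_j)\}^{1/2}$ at the nodes in $J'$ have a common sign, say positive. They exceed $3\epsilon v_n$ for some $\epsilon\in(0,1)$ and all $k\in\mathcal K$.

Take about $|J'|k/\ell^2$ of these nodes, with indices at least $\ell^2$ apart. The corresponding $Z_{k,j}$ have variance $1+o(1)$ and are independent up to a negligible error in total variation. The probability that all are below $(1-\epsilon)v_n$ is at most $\exp(-k^{1-(1-\epsilon)^2-o(1)})$ plus a negligible term. A union bound over $\mathcal K$, together with (1), gives $T(f_0)\ge(1+2\epsilon-o_P(1))v_n$.

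On the other hand, a union bound over the nodes shows that the posterior quantile of $T(p)$ is at most $(1+\epsilon)v_n$ with probability tending to one. $\square$

REMARK 1. Let $f_0$ be positive, $C^2$ and not affine on the compact interval $J\subset(0,1)$. By Theorems 1 and 2, the limiting coverage of $\mathcal B_n(J)$ is $1-\gamma$ if $B(f_0)>0$ and $0$ if $B(f_0)=0$. It is decided by the slopes of $f_0$ at two points outside $J$.

Theorem 1 might suggest that, in the interior, the posterior behaves as if an undersmoothing $K$ had been fixed in advance. The next result shows that it does not.

THEOREM 3. *For every fixed interval $J\subset[0,1]$, $P_0^n(f_0\in\mathcal H_n(J))\to0$ uniformly over $f_0\in\mathcal F(2,L)$.*

PROOF. All statements hold with probability tending to one. By (1), $p$ and $\hat f_n$ are uniformly within $\ell^C/k_n$ of $f_0$, and both sides of each identity in (1) have squared norm at most $\ell^Ck_n$. Also $\|1_J\xi_k\|^2=\|1_JQ_kW\|^2+\tilde O(1)$. Consequently,

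$$4n\int_J(p^{1/2}-\hat f_n^{1/2})^2=D_\kappa(J)+Y'_\kappa(J)+O(\ell^C),$$

$$4n\int_J(f_0^{1/2}-\hat f_n^{1/2})^2=D_\kappa(J)+Y_\kappa(J)+\|1_Jb_\kappa\|^2+2\langle1_Jb_\kappa,\xi_\kappa\rangle+O(\ell^C).$$

Since $\operatorname{Var}Y'_k(J)\le2k$, the first identity gives $4n\delta_n'^2\le D_\kappa(J)+C\sqrt{k_n}$. In the second, $\langle1_Jb_k,\xi_k\rangle=\tilde O(\|1_Jb_k\|)$, so the two terms involving $b_\kappa$ add up to at least $-\ell^C$. Proposition 3(ii) finishes the proof. $\square$

REMARK 2. For compact $J\subset(0,1)$, this failure is due to selection alone, because $\|1_Jb_k\|^2=O(\ell)$. Indeed, suppose $K$ is fixed at $k=\lfloor k_n\rfloor$. The proof of Proposition 2 gives the same two identities with $k$ in place of $\kappa$. The variables $Y_k(J)$ and $Y_k'(J)$ have the same law, which is asymptotically normal with variance of order $k$. The ball then has limiting coverage $1-\gamma$.

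**3. Closing remarks.** The exact coverage in Theorem 1 has a cost. The half-width of the band is of order $(\log n/n)^{3/8}$, which is the minimax uniform rate for smoothness $3/2$, and it does not shrink faster when $s$ is larger. We claim no adaptivity.

The interior failure in Theorem 3 is of second order. The identities in its proof show that multiplying the radius by any fixed factor above one raises the limiting coverage from zero to one.

We have not treated $\tau=\tau_*$, or sequences of densities along which $B(f_0)\to0$. Since $k_n$ grows slowly, the limits may also be approached slowly.

## APPENDIX

PROOF OF PROPOSITION 1. (i) The matrix $G$ is tridiagonal. Multiplied by $kf_0(c_i)$, its $i$th row is $(\frac16,\frac23,\frac16)+O(1/k)$, except that the end rows have diagonal entry $\frac56$ and a single neighbor $\frac16$. Diagonal dominance gives the eigenvalue bounds, and the Neumann series gives the decay.

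For fixed $j$, let $y_i=\sqrt3kf_0(c_j)(-q)^{|i-j|}$. Since $q^2-4q+1=0$, we have $(Gy)_i=1_{\{i=j\}}+O(k^{-1}+q^{d_j})$. Applying $G^{-1}$, whose absolute row sums are $O(k)$, proves the expansion. The decay bound also gives $\|Q_ku\|_\infty\le C\|u\|_\infty$.

(ii) The function $R$ is Lebesgue-orthogonal to all the basis functions of the half-line grid with nodes $j-\frac12$. For $j\ge2$ this is again $q^2-4q+1=0$. For $j=1$ it is the identity $\frac18+R_0(\frac12)(5-q)/6=0$. Hence

$$\int_0^\infty R^2=\int_0^{1/2}R(y)(\tfrac12-y)\,dy=\frac1{24}-\frac{3-\sqrt3}{64}=\frac{3\sqrt3-1}{192}.$$

Let $r$ be the asserted leading term of $r_k$. Let $v\in V_k$ interpolate $f_0(x)+k^{-1}\{f_0'(0)R_0(kx)-f_0'(1)R_0(k-kx)\}$ at the nodes. Taylor's formula gives $v-f_0=r+O(k^{-s})$ uniformly. Orthogonality and the Lipschitz continuity of $1/f_0$ give $\langle r,\varphi_j\rangle=O(k^{-3})$, so $\|Q_kr\|_\infty=O(k^{-2})$. Thus $r_k=(I-Q_k)(v-f_0)=r+O(k^{-s})$. Squaring and integrating, with $\int|r|=O(k^{-2})$, gives the norm.

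(iii) Let $v\in V_k$ interpolate $f_0-f_0''/(12k^2)$ at the nodes. For $x=c_j+u/k$ with $0\le u\le1$ and $j<k$,

$$v(x)-f_0(x)=-\frac{f_0''(x)}{2k^2}\big(u^2-u+\tfrac16\big)+o(k^{-2}).$$

On the outer half-bins the difference is $O(k^{-2})$, because the end slopes vanish. The quadratic $u^2-u+\frac16$ is orthogonal to affine functions on $[0,1]$ and has squared integral $1/180$. So $\langle v-f_0,\varphi_j\rangle$ is $o(k^{-3})$ for $1<j<k$ and $O(k^{-3})$ for $j=1,k$. By (i), $Q_k(v-f_0)$ is $O(k^{-2})$ everywhere and $o(k^{-2})$ on compact subsets of $(0,1)$. The assertions follow from $r_k=(I-Q_k)(v-f_0)$. $\square$

The other two propositions need four lemmas. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. By Komlós, Major and Tusnády (1975), the sample can be coupled with a Brownian bridge $\mathbb B$ so that, with universal constants,

$$P\Big(\sup_x|\mathbb G_n[0,x]-\mathbb B(P_0[0,x])|>\frac{C\ell+t}{\sqrt n}\Big)\le Ce^{-ct}.$$

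Set $W(u)=\int(u/f_0)\,d\mathbb B(P_0[0,\cdot])+N_0\int u$, with $N_0$ an independent standard normal variable. This process is isonormal. Integration by parts shows that, simultaneously for all Lipschitz $u$ with $\int u=0$,

$$|\mathbb G_n(u/f_0)-W(u)|\le\tilde O(n^{-1/2})\int|(u/f_0)'|.$$

Let $\mathcal R=\{k:k_n\ell^{-2}\le k\le k_n\ell^2\}$. On this range, in both cases,

$$\|r_k\|^2=\tilde O(k/n),\qquad \|r_k\|_\infty=O(1/k),\qquad k/\sqrt n=\tilde O(1/k).$$

The function $f_k=Q_kf_0/(1-\|r_k\|^2)$ is a density in $V_k$. The difference $f_k-f_0$ is orthogonal to $T_k$ and equals $r_k+O(\|r_k\|^2)$ uniformly.

Given $K=k$, write $p=f_k+h/\sqrt n$ with $h\in T_k$. Let $\psi_k$ be the prior density of $h$ at zero with respect to Lebesgue measure on the Euclidean space $T_k$, and define

$$\mu_k=\log\{\rho(k)\psi_k(2\pi)^{(k-1)/2}\}+\tfrac12(k-\|b_k\|^2).\tag{5}$$

Put $\Lambda(p)=\sum_i\log(p/f_0)(X_i)$ and $\mathcal D_k=\{h\in T_k:\|h\|^2\le k_n\ell^5\}$. Let $M_k$ be the integral of $e^\Lambda$ with respect to the prior over $\{K=k,\ h\in\mathcal D_k\}$. Finally, let $N_k$ be the Gaussian law on $T_k$ with mean $\xi_k$ and identity covariance.

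LEMMA 1. *For $k\in\mathcal R$, $\log M_k=F_k(W)+\tilde O(1)$. The posterior law of $h$, given $K=k$ and $h\in\mathcal D_k$, has $\chi^2$-divergence $\tilde O(1/k)$ from $N_k$.*

PROOF. By Proposition 1(i), uniformly on $\mathcal D_k$,

$$\sum_jh(c_j)^2=\tilde O(k^2),\qquad \|h\|_\infty=\tilde O(k),\qquad \int|(h/f_0)'|=\tilde O(k^{3/2}).$$

In particular $f_k+h/\sqrt n$ is bounded away from zero, and

$$\Lambda(p)-\Lambda(f_k)=\sqrt n\,\mathbb P_n\frac h{f_k}-\frac12\,\mathbb P_n\frac{h^2}{f_k^2}\,\{1+O(\|h\|_\infty/\sqrt n)\}.$$

Let $\zeta=f_k/f_0-1$. For the linear term, $\int h=\int h\zeta=0$ gives

$$\sqrt n\,P_0(h/f_k)=\sqrt n\int\frac{h\zeta^2}{1+\zeta}=\tilde O(\|h\|_\infty/k).$$

Bernstein's inequality gives $\sum_j\{\mathbb G_n(\varphi_j/f_k-\varphi_j/f_0)\}^2=\tilde O(k/n)$, since the variances add up to $O(\|r_k\|^2)$. By Cauchy–Schwarz and the coupling, $\mathbb G_n(h/f_k)=W(h)+\tilde O(k^{-1/2})$.

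For the quadratic term,
$$\big|P_0(h^2/f_k^2)-\|h\|^2\big|\le C\|h\|_\infty\|h\|\,\|r_k\|=\tilde O(\|h\|_\infty/k).$$
The tridiagonal matrix $(\mathbb P_n-P_0)(\varphi_i\varphi_j/f_k^2)$ has entries $\tilde O((nk)^{-1/2})$, so it contributes $\tilde O(k^{-1/2})$.

The $\alpha_{j,k}$ are bounded, so the log prior density changes by $O(k\|h\|_\infty/\sqrt n)$ between $0$ and $h$. Altogether, likelihood ratio times prior density equals

$$\psi_k\exp\{\Lambda(f_k)+W(h)-\tfrac12\|h\|^2+\mathrm{Rem}(h)\},\qquad |\mathrm{Rem}(h)|\le\ell^C\,\frac{\sqrt k+\|h\|_\infty}k,$$

w.o.p. simultaneously on $\mathcal D_k$.

Thus $|\mathrm{Rem}|\le\ell^{C_1}$ on all of $\mathcal D_k$, for some $C_1\ge1$. Under $N_k$, the set $\{\|h-\xi_k\|_\infty>\ell^{C_1+1}\sqrt k\}$ has mass at most $2k\exp(-c\ell^{2C_1+2})$. This stays negligible after multiplication by $\exp(2\ell^{C_1})$. On the rest of $\mathcal D_k$ we have $\mathrm{Rem}=\tilde O(k^{-1/2})$, and $N_k(\mathcal D_k^c)$ is negligible w.o.p. Hence

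$$\int(e^{\mathrm{Rem}}1_{\mathcal D_k}-1)^2\,dN_k=\tilde O(1/k).$$

This proves the second assertion. It also shows that, w.o.p.,
$$M_k\sim\rho(k)\psi_k(2\pi)^{(k-1)/2}\exp\{\Lambda(f_k)+\|\xi_k\|^2/2\}.$$

Finally, $\|\zeta\|_\infty=O(1/k)$, $\int|\zeta'|=O(1)$ and $P_0\zeta=0$. Expand $\log(1+\zeta)$, using the coupling for $\zeta$ and Bernstein's inequality for $\log(1+\zeta)-\zeta$. This gives $\Lambda(f_k)=-\|b_k\|^2/2+W(b_k)+\tilde O(1)$. Since $\|\xi_k\|^2=k+Y_k+\tilde O(1)$, the first assertion follows. $\square$

LEMMA 2. *Let $\nu=3$ in Case I and $\nu=4$ in Case II. Uniformly on $\mathcal R$, with $y=k/k_n$,*

$$\mu_k=-(1+o(1))\,\frac{\nu+2a}{2\nu+2}\,k_n\ell\,\Big(y+\frac{y^{-\nu}}\nu\Big).$$

*In Case I with $s=2$, also $\mu_{k+1}-\mu_k=O(\ell)$ and $\|b_{k+1}-b_k\|=O(\sqrt\ell)$ on $\mathcal K$.*

PROOF. Put $\alpha_k=\sum_j\alpha_{j,k}=k^{1-a}\int\alpha_0$. At $f_k$, the first $k-1$ node values have prior density

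$$\Psi_k=\Gamma(\alpha_k)k^{1-\alpha_k}\prod_j\frac{f_k(c_j)^{\alpha_{j,k}-1}}{\Gamma(\alpha_{j,k})}.$$

The Gram determinant of $(\varphi_j-\varphi_k)_{j<k}$ is $\det G/\langle\varphi_k,e_k\rangle^2=k^2(1-\|r_k\|^2)\det G$. Therefore

$$\log\psi_k=\log\Psi_k-\frac k2\log\frac nk-\frac12\log\det(kG)+O(\ell).$$

Here $\log\det(kG)=O(k)$, and Stirling's formula gives $\log\Psi_k=-ak\log k+O(k)$. Since $\log k\sim\ell/(\nu+1)$, the first assertion follows from Proposition 1 and the definition of $k_n$.

Now let $s=2$ and pass from $k$ to $k+1$. Each $\alpha_{j,k}$ and each $f_k(c_{j,k})$ changes by a factor $1+O(1/k)$. One factor is added to the product, so $\log\Psi_k$ changes by $O(\ell)$.

The absolute differences between the entries of $kG_k$ and those of the leading $k\times k$ block of $(k+1)G_{k+1}$ add up to $O(1)$. All eigenvalues, and the remaining Schur complement, lie in $[c,C]$. So the log determinant changes by $O(1)$.

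By Proposition 1(ii), $\|b_k\|^2$ changes by $O(nk^{-4})=O(\ell)$. The other terms of $\mu_k$ also change by $O(\ell)$. Lastly, $R(y)$ and $yR'(y)$ are bounded, which gives $\|r_{k+1}-r_k\|_\infty=O(k^{-2})$. $\square$

LEMMA 3. *For every interval $J\subset[0,1]$ there is $c_J\in(0,1)$ such that, for large $n$ and distinct $k,m\in\mathcal K$,*

$$\operatorname{tr}\{Q_k1_JQ_k(I-Q_m)\}\ge c_Jk.$$

*In particular, $\|Q_k-Q_m\|_{HS}^2\ge ck$.*

PROOF. The nodes of $V_m$ are points $x$ with $mx-\frac12\in\mathbb Z$. Modulo one, $mc_{j,k}-\frac12$ equals $(m-k)c_{j,k}$. As $j$ increases, this phase moves in steps of size $\theta=|m-k|/k\in[1/k,1/4]$.

Let $i=\lceil|J|/(4\theta)\rceil$. Then $|J|/4\le i\theta\le1/2$ and $i\le|J|k/4+1$. Of any two nodes $c_{j,k}$ and $c_{j+i,k}$, at least one is therefore at distance $|J|/(8m)$ or more from all nodes of $V_m$. Keeping indices of one parity, we find at least $|J|k/8$ such nodes, with $1<j<k$, whose functions $\varphi_j$ have non-overlapping supports inside $J$.

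Each of these $\varphi_j$ has a corner at the center of an interval of length $|J|/(4m)$ on which every element of $V_m$ is affine. By scaling, $\|(I-Q_m)\varphi_j\|^2\ge c\|\varphi_j\|^2$, with $c$ depending on $J$. The projection $P$ onto their span satisfies $P\le Q_k1_JQ_k$, and $\operatorname{tr}\{P(I-Q_m)\}\ge c|J|k/8$. This proves the first claim.

The second follows by taking $J=[0,1]$, since $\|Q_k-Q_m\|_{HS}^2=\operatorname{tr}Q_k(I-Q_m)+\operatorname{tr}Q_m(I-Q_k)$. $\square$

Define the margin $\Delta_k=F_k-\max_{m\in\mathcal K\setminus\{k\}}F_m$. Each $F_k-F_m$ is a nonconstant polynomial in Gaussian variables, so $\{\kappa=k\}=\{\Delta_k\ge0\}$ almost surely.

LEMMA 4. *Let $k\in\mathcal K$. Let $A=Q_kAQ_k$ be symmetric with operator norm at most one, and suppose that $\operatorname{tr}A(I-Q_m)\ge ck$ for all $m\in\mathcal K\setminus\{k\}$. For $k^{-3/4}\le t\le k^{-1/2}$, put $W^t(u)=W(u+tAu)$. Then, w.o.p.,*

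$$\Delta_k(W^t)\ge\Delta_k(W)+ctk/2.$$

*The law of $W^t$ has a density $L_t$ with respect to that of $W$. It satisfies $EL_t^2=O(1)$ and, w.o.p.,*

$$\log L_t=t\{\langle AW,W\rangle-\operatorname{tr}A\}+O(t^2k).$$

PROOF. For every $m\in\mathcal K$, we have $\|b_m\|=\tilde O(\sqrt k)$ and $\|AQ_m\|_{HS}\le\sqrt k$. Hence

$$F_m(W^t)-F_m(W)=tW(Ab_m)+t\langle Q_mW,AW\rangle+\tfrac12t^2\|Q_mAW\|^2=t\operatorname{tr}(AQ_m)+\tilde O(1).$$

Subtracting this from the case $m=k$ proves the first claim. With $x=Q_kW$,

$$L_t=\det(I+tA)^{-1}\exp\{\tfrac12\|x\|^2-\tfrac12\|(I+tA)^{-1}x\|^2\}.$$

The expansion follows because $\|x\|^2\le2k$ w.o.p. Diagonalizing $A$ gives $EL_t^2=e^{O(t^2k)}$. $\square$

The bound on $EL_t^2$ ensures that events negligible for $W$ are also negligible for $W^t$. Fix $\epsilon\in(0,1/4]$, and take $A=Q_k$ and $t=k^{-(1+\epsilon)/2}$, as Lemma 3 permits. Then, w.o.p., $L_t=1+o(1)$ and the margin rises by more than $2k^{1/2-\epsilon}$. Uniformly on $\mathcal K$, it follows that

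$$P(\Delta_k\ge-k^{1/2-\epsilon})\le(1+o(1))\,P(\Delta_k\ge k^{1/2-\epsilon})+\text{negligible}.\tag{6}$$

PROOF OF PROPOSITION 2. We first show that the posterior lives on the sets treated in Lemma 1. By Lemmas 1 and 2, its normalizing constant is at least $e^{-Ck_n\ell}$ w.o.p. By Markov's inequality and the geometric tail,
$$\int_{K>k_n\ell^2}Ke^\Lambda\,d\pi\le e^{-ck_n\ell^2}\quad\text{w.o.p.}$$

Next consider polygons with $k\le k_n\ell^2$ and $\int(\sqrt p-\sqrt{f_0})^2\ge k_n\ell^4/n$. They are covered by $e^{O(k_n\ell^3)}$ uniform balls of radius $n^{-2}$, centered at polygons of the same kind. For each center $p$,

$$E\prod_i\Big(\frac{p+n^{-2}}{f_0}(X_i)\Big)^{1/2}\le e^{1-k_n\ell^4/2}.$$

So w.o.p. $\Lambda\le-k_n\ell^4/2$ at all these polygons.

A polygon with $k$ bins that exceeds $4\|f_0\|_\infty$ somewhere has squared Hellinger distance at least $c/k$ from $f_0$. The remaining polygons are therefore uniformly bounded, and satisfy $\|p-f_0\|^2\le Ck_n\ell^4/n$.

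We have $\|r_k\|^2\ge ck^{-\nu}$ for all $k\ge1$. In Case I this follows by looking at an outer half-bin. In Case II it follows from Proposition 1(iii) and $f_0\notin V_k$. Thus the remaining polygons have $k\in\mathcal R$ and, by Pythagoras' theorem, $h\in\mathcal D_k$. Since $p\le K$, all other polygons contribute negligibly to the posterior mass and, uniformly, to the posterior mean.

On $\mathcal R$ we have $F_k-\mu_k=\tilde O(\sqrt{k_n})$, and $y+y^{-\nu}/\nu$ has its unique minimum at $1$. Lemma 2 gives $\kappa/k_n\to1$ and shows that $\mathcal R\setminus\mathcal K$ has negligible posterior mass.

Summing (6) over $\mathcal K$ with $\epsilon=1/4$ gives $P(\Delta_\kappa\ge\kappa^{1/4})\to1$. By Lemma 1, with probability tending to one, all but a negligible part of the posterior is then on $\{K=\kappa,\ h\in\mathcal D_\kappa\}$.

The $\chi^2$ bound in Lemma 1 lets us couple $h$ so that it equals $\xi_\kappa+\xi'_\kappa$ with probability tending to one. Applying Cauchy–Schwarz to $\langle h-\xi_\kappa,u\rangle$ for unit vectors $u\in T_\kappa$ shows that the conditional posterior mean of $h$ is within $\tilde O(k_n^{-1/2})$ of $\xi_\kappa$ in norm. By Proposition 1(i), it is within $\tilde O(1)$ uniformly. Since $\sqrt n(f_k-f_0)-b_k=\tilde O(1/k)$ uniformly, (1) follows. $\square$

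PROOF OF PROPOSITION 3. (i) We have $Q_kW(c_j)=W(g_j)$, where $g_j=\sum_i(G^{-1})_{ji}\varphi_i$. Let $U$ be the span of the $g_j$ for the nodes involved, and let $P_U$ be the projection onto it. The Gram matrix of these $g_j$ has eigenvalues at least $ck$.

For $m\in\mathcal K$, Proposition 1(ii) bounds $|r_m|$ on the support of $\varphi_i$ by $C(k^{-s}+k^{-1}2^{-d_i})$. The decay of $G^{-1}$ then gives

$$k^{-1/2}|\langle g_j,b_m\rangle|=\tilde O\big(k^{3/2-s}+k^{1/2}(3/5)^{d_j}\big).$$

Since $d_j\ge c\ell$, there is $\epsilon\in(0,1/8)$ such that $\|P_Ub_m\|\le k^{1/2-2\epsilon}$ for all $m\in\mathcal K$ and large $n$.

Obtain $W^*$ from $W$ by replacing its component in $U$ with an independent copy. Then $W^*$ has the law of $W$ and is independent of $E$. The change $v\in U$ has norm $\tilde O(1)$, and $\|P_UQ_mW\|=\tilde O(1)$ because $\dim U\le N$. Thus

$$F_m(W^*)-F_m(W)=\langle v,b_m\rangle+\langle v,Q_mW\rangle+\tfrac12\|Q_mv\|^2=\tilde O(k^{1/2-2\epsilon}).$$

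Up to negligible terms, it follows that

$$P(\Delta_k\ge k^{1/2-\epsilon})P(E)\le P(\kappa=k,\,E)\le P(\Delta_k\ge-k^{1/2-\epsilon})P(E).$$

Inequality (6) completes this part.

(ii) We first treat $J=[0,1]$. Let $S$ be the union of the two end intervals of length $\ell^2/k_n$, and put

$$H_k=\mu_k+W(1_Sb_k),\qquad Y_k^\circ=\|Q_k1_{S^c}W\|^2-k.$$

The families $(H_k)$ and $(Y_k^\circ)$ are independent. The operator $Q_k-1_{S^c}Q_k1_{S^c}$ has trace $E\|1_SQ_kW\|^2=O(\ell^2)$ and Hilbert–Schmidt norm $O(\ell)$, so $Y_k-Y_k^\circ=\tilde O(1)$. Since $s=2$, also $\|1_{S^c}b_k\|=\tilde O(1)$. With Lemma 2, this gives

$$F_k=H_k+\tfrac12Y_k^\circ+\tilde O(1),\qquad H_{k+1}-H_k=\tilde O(1).$$

Let $k^*$ maximize $H_k$ over $\mathcal K$. As with $\kappa$, we have $k^*/k_n\to1$ in probability. For fixed $N$, compare $F_\kappa$ with $F_{k^*+i}$ and use $H_\kappa\le H_{k^*}$. With probability tending to one,

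$$Y_\kappa\ge\max_{1\le i\le N}Y^\circ_{k^*+i}-\ell^C.\tag{7}$$

Because $k^*$ is independent of $(Y_k^\circ)$, it suffices to study $(Y_{k+i}/\sqrt{k_n})_{i\le N}$ along arbitrary deterministic sequences with $k,k+N\in\mathcal K$. Every linear combination is a centered Gaussian quadratic form whose operator norm tends to zero. So every subsequential limit is a centered Gaussian vector.

The variances of this limit are at most $3$. By Lemma 3, the variances of its pairwise differences are at least a positive constant not depending on $N$. Its maximum has mean at least $c\sqrt{\log N}$ by Sudakov's inequality, and variance at most $3$ by the Gaussian Poincaré inequality. Letting $n\to\infty$ and then $N\to\infty$ in (7) proves that $Y_\kappa/\sqrt{k_n}\to\infty$ in probability.

For general $J$, apply Lemma 4 with $t=k^{-1/2}$ and

$$A=Q_k1_JQ_k-\tfrac12c_JQ_k.$$

Its hypothesis holds by Lemma 3. Put

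$$U_k=\langle AW,W\rangle-\operatorname{tr}A=Y_k(J)-\tfrac12c_JY_k.$$

W.o.p., passing from $W$ to $W^t$ preserves the event $\{\kappa=k\}$ and raises $U_k$ by at most $3t\|Q_kW\|^2\le6\sqrt k$. Also $\log L_t=U_k/\sqrt k+O(1)$ w.o.p. For fixed $z>0$ we obtain, up to negligible terms,

$$P(\kappa=k,\ U_k\le-z\sqrt k)\le E\big[L_t;\ \kappa=k,\ U_k\le(6-z)\sqrt k\big]\le Ce^{-z}P(\kappa=k).$$

Summing over $k$ gives $Y_\kappa(J)\ge\frac12c_JY_\kappa-O_P(\sqrt{k_n})$, and the result follows from the case $J=[0,1]$. $\square$

## REFERENCES

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press, Oxford.

Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.

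Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47** 2140–2171.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45** 2511–2536.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* **48** 2155–2179.

Scricciolo, C. (2003). Asymptotics for Bayesian histograms. Working Paper 2003.13, Dipartimento di Scienze Statistiche, Università di Padova.

Scricciolo, C. (2007). On rates of convergence for Bayesian density estimation. *Scand. J. Statist.* **34** 626–642.

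Yang, Z. and Zhu, T. (2018). The good, the bad, and the ugly: Bayesian model selection produces spurious posterior probabilities for phylogenetic trees. arXiv:1810.05398.

Yano, K. and Kato, K. (2020). On frequentist coverage errors of Bayesian credible sets in moderately high dimensions. *Bernoulli* **26** 616–641.

Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.* **44** 1069–1102.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26** 1760–1782.
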